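# Cluster Correspondence in Hierarchical Optimal Transport: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Wasserstein alignment matches the clusters of two datasets while learning an orthogonal map between them. Its main guarantee, due to Lee, Dabagia, Dyer and Rozell, says that a pairwise margin criterion forces the true correspondence. We show that this statement is false as printed, even when the two datasets have the same distribution, and we give a short proof of a corrected form. For bounded clusters related by an orthogonal map, the original criterion with its original constants identifies the population correspondence for any number of clusters. It also identifies the empirical correspondence when the clusters share a dimension and their number lies in an explicit range. A modified threshold covers all other cases. The proof rests on one triangle inequality and one greedy matching. We also prove the same paper's perturbation bound at full strength, under fewer hypotheses.

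## 1 Introduction

Aligning two clustered datasets requires deciding which clusters correspond. Lee et al. [1] pose this as a nested optimal transport (OT) problem. Their main result [1, Theorem 4.1] asserts that the true correspondence is recovered with high probability whenever every exchange of two clusters is sufficiently expensive.

That assertion cannot be proved as it stands, because it has counterexamples (Theorem 5.1). The criterion gives each pair of clusters its own rotation, whereas the alignment problem uses one rotation for all of them. Through this shared rotation, sampling noise from many clusters can add up and reverse the matching of two others.

Here we prove a corrected theorem (Theorem 4.1) by a simpler route. We never estimate the distance between two different distributions. A triangle inequality bounds the margins along any optimal matching by the cost of the *true* matching, so it suffices to compare two samples from the *same* distribution. This removes the analysis of the edges of the Birkhoff polytope, the transfer of costs between samples and populations, and the covering-number theory. The only outside tools are the triangle inequality for $W_2$, Birkhoff's theorem and McDiarmid's inequality.

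## 2 Background and related work

**The original argument.** We know of no proof or correction of the criterion beyond [1]. The argument there first treats infinite samples, taking matched clusters to have zero cost under a common rotation. It then passes to finite samples using the rates of Weed and Bach [2], which assume that the diameter is normalized to at most one. We make both assumptions explicit.

Besides the issue of the shared rotation, two steps of that argument fail. It applies the triangle inequality to $W_2^2$, and it infers optimality of an assignment from exchanges of pairs. For the cost matrix with rows $(1,0,3)$, $(3,1,0)$, $(0,3,1)$, the identity beats every transposition but loses to a 3-cycle.

**Procrustes–Wasserstein distance.** Minimizing $W_2$ over orthogonal maps preserves the triangle inequality; see Adamo et al. [3]. Our Lemma A.1 combines this fact with the standard least-squares device of comparing a minimizer with the truth. Collier and Dalalyan [4] study related separation conditions for matching noisy vectors.

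**Empirical OT.** Matching points through nested cubes is a classical idea [5, 6], and bounding the mean before applying bounded differences follows [2]. Lemma A.2 is a two-sample version of these arguments, proved in full. We claim no novelty for its method.

**Procrustes perturbation.** The second theorem of [1] relies on Arias-Castro et al. [7]. We use a Gram-matrix inequality that Tu et al. [8, Lemma 5.4] proved with a better constant, and we include a short derivation of the form we need.

## 3 Hierarchical Wasserstein alignment

**Preliminaries and notation.** Let $\mu_1,\dots,\mu_S$ and $\nu_1,\dots,\nu_S$ be probability measures on $\mathbb R^D$. Draw $n$ points from each, all independently. The samples form the columns of $X_i,Y_j\in\mathbb R^{D\times n}$ and have empirical measures $\hat\mu_i,\hat\nu_j$. For $R\in O(D)$, write $R\mu$ for the image of $\mu$, and set

$$
\hat C_{ij}(R)=\tfrac1D W_2^2(R\hat\mu_i,\hat\nu_j),\qquad
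\hat C^\star_{ij}=\min_R\hat C_{ij}(R),\qquad
\Delta_{ij}=\hat C^\star_{ij}+\hat C^\star_{ji}-\hat C^\star_{ii}-\hat C^\star_{jj}.
$$

Let $\mathcal B_S$ be the set of nonnegative $S\times S$ matrices whose row and column sums are $1/S$. By Birkhoff's theorem, its vertices are the permutation matrices divided by $S$. The *empirical problem*, which is problem (3) of [1], is

$$
\min_{P\in\mathcal B_S,\ R\in O(D)}\ \sum_{i,j}P_{ij}\hat C_{ij}(R). \tag{1}
$$

The *population problem* is (1) with $\mu_i,\nu_j$ in place of $\hat\mu_i,\hat\nu_j$.

**The criterion.** Fix $\delta\in(0,1)$, let $L=\log(1/\delta)$, and put

$$
B(d)=1458\Big(2+\frac1{3^{d/2-2}-1}\Big)n^{-2/d}+\sqrt{\frac L{2n}}.
$$

For clusters of dimensions $d_{x,i},d_{y,j}>4$, Theorem 4.1 of [1] claims that (1) has the solution $P=I/S$, with probability at least $1-\delta$, provided that

$$
\Delta_{ij}>B(d_{x,i})+B(d_{y,i})+B(d_{x,j})+B(d_{y,j})\qquad\text{for all }i\ne j. \tag{2}
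$$

**Assumptions.**

- **(A1)** Each $\mu_i$ is supported on a set of diameter at most $1$ in an affine subspace of dimension $d_i>4$.
- **(A2)** There is an $R_\star\in O(D)$ with $\nu_i=R_\star\mu_i$ for all $i$.

Under these assumptions $d_{x,i}=d_{y,i}=d_i$.

## 4 Theoretical guarantees

Our first result says when the correspondence is recovered. Part (a) concerns the infinite-sample problem from which the argument of [1] starts. Parts (b) and (c) concern the problem solved on the data.

**Theorem 4.1 (Correspondence recovery).** *Assume (A1) and (A2), and let*

$$
\eta=\frac1D\Big(14\sum_{i=1}^S d_i\,n^{-2/d_i}+\sqrt{SL/n}\Big).
$$

*Each of the following implications holds with probability at least $1-\delta$.*

*(a) If (2) holds, then $I/S$ is the only optimal correspondence of the population problem.*

*(b) If $\Delta_{ij}>4\eta$ for all $i\ne j$, then $I/S$ is the only optimal correspondence of (1).*

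*(c) If (2) holds, all $d_i$ equal $d$, and $S\le\min\{208D/d,\ D^2/2\}$, then $I/S$ is the only optimal correspondence of (1).*

*Proof sketch.* A wrong optimum of (1) forces some margin to be at most four times the total cost of the true matching. That cost compares samples from identical laws, and greedy matching bounds it by $\eta$. A wrong population optimum makes two clusters congruent, and the same matching bound then controls their margin. (Full proof in Supplement A.)

The range of $S$ in (c) always includes $S\le12$, and it includes $S\le208$ once $D\ge21$.

The next result bounds the cost of the alignment. It is deterministic and uses neither assumption.

**Theorem 4.2 (Perturbation bound).** *Given $Q_1,\dots,Q_S\in\mathcal B_n$, let $X=[X_1Q_1,\dots,X_SQ_S]$ and $Y=[Y_1,\dots,Y_S]$. Put $\varepsilon^2=\|Y^\top Y-X^\top X\|_F$ and*

$$
\Gamma=\sum_i\operatorname{tr}\big(X_i(I/n-Q_iQ_i^\top)X_i^\top+(1/n-1)Y_iY_i^\top\big).
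$$

*If $X$ has full row rank, then the value of (1) is at most $(2\|X^\dagger\|^2\varepsilon^4+\Gamma)/(SD)$, where $\|X^\dagger\|$ is the operator norm of the pseudo-inverse.*

*Proof sketch.* Rotate $X$ optimally, then factor the difference of the Gram matrices as a difference of squares. (Full proof in Supplement B.)

The value of (1) is nonnegative and $SD\ge1$. So this implies the bound $(\|X\|\|X^\dagger\|+2)^2\|X^\dagger\|^2\varepsilon^4+\Gamma$ of [1, Theorem 4.2], without criterion (2) or the smallness condition on $\varepsilon$ imposed there.

## 5 Counterexamples

Finally, we show that a correction is unavoidable. Assumption (A2) cannot be dropped, and neither can the presence of a bound on $S$ in part (c).

**Theorem 5.1 (Failure of the printed criterion).** *Fix $\delta\in(0,1/2)$. There are examples of each of the following kinds, with $D=6$, all clusters of dimension exactly $5$, and all data in one ball of diameter $1$.*

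*(i) $S=3$ and $n$ is any sufficiently large integer. Almost surely (2) holds, yet $I/S$ is optimal for neither the empirical nor the population problem.*

*(ii) $\nu_i=\mu_i$ for all $i$, $S=m+2$ and $n=m^3$. As $m\to\infty$, (2) holds with probability $1-o(1)$, yet with probability at least $1/2-o(1)$ the matrix $I/S$ is not optimal for (1).*

*Proof sketch.* In (i), different matched pairs prefer opposite orientations. In (ii), $m$ symmetric clusters each favour one orientation at random, and together they outweigh the two clusters that determine the correct one. (Full proof in Supplement C.)

The examples in (ii) also rule out every threshold of order $o(\sqrt{S/n})$.

## 6 Conclusion

Under (A1) and (A2), the criterion of [1] is valid without change for the population problem. For the empirical problem its threshold must depend on the number of clusters. Both guarantees reduce to matching two samples from one law. We do not claim that the first term of $\eta$ is optimal, or that the equal-dimension hypothesis in Theorem 4.1(c) is necessary.

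# Supplementary Materials

## A Proof of Theorem 4.1

### A.1 Part 1: A deterministic criterion

**Lemma A.1.** *Let $E=\min_R\sum_i\hat C_{ii}(R)$. If $\Delta_{ij}>4E$ for all $i\ne j$, then $I/S$ is the only optimal correspondence of (1).*

*Proof.* Orthogonal maps preserve $W_2$, so
$$W_2(R'R\alpha,\gamma)\le W_2(R\alpha,\beta)+W_2(R'\beta,\gamma).$$
Hence the symmetric function $\min_RW_2(R\alpha,\beta)$ satisfies the triangle inequality. Apply it along the path $\hat\mu_j,\hat\nu_j,\hat\mu_i,\hat\nu_i$ and square. This gives $\hat C^\star_{ji}\le3(\hat C^\star_{jj}+\hat C^\star_{ij}+\hat C^\star_{ii})$, that is,

$$
\Delta_{ij}\le4\hat C^\star_{ij}+2\hat C^\star_{ii}+2\hat C^\star_{jj}.
$$

Suppose that $(P,R)$ is optimal and $P\ne I/S$. The objective is linear in $P$, so by Birkhoff's theorem some permutation $\sigma\ne\mathrm{id}$ is also optimal with this $R$. Then $\sum_i\hat C^\star_{i\sigma(i)}\le\sum_i\hat C_{i\sigma(i)}(R)\le E$. Also $\sum_i\hat C^\star_{ii}\le E$. Therefore

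$$
\sum_i\Delta_{i\sigma(i)}\le4\sum_i\hat C^\star_{i\sigma(i)}+4\sum_i\hat C^\star_{ii}\le8E.
$$

But $\Delta_{ii}=0$ and $\sigma$ moves at least two indices, so the left side exceeds $8E$. ∎

### A.2 Part 2: Two samples from one law

**Lemma A.2.** *Let $\alpha_1,\dots,\alpha_m$ be measures as in (A1), with dimensions $d_1,\dots,d_m$. Let $\hat\alpha_i,\hat\alpha_i'$ be empirical measures of $n$ points from $\alpha_i$, with all $2mn$ points independent. With probability at least $1-\delta$,*

$$
\sum_iW_2^2(\hat\alpha_i,\hat\alpha'_i)\le14\sum_id_i\,n^{-2/d_i}+\sqrt{mL/n}.
$$

*Proof.* Consider one measure $\alpha$, of dimension $d\ge5$. Its support lies in a $d$-dimensional unit cube. At level $k$, partition this cube into $2^{kd}$ dyadic cubes, each of squared diameter $d4^{-k}$. Let $t=n^{1/d}$, and choose the integer $K\ge0$ with $2^K\le t<2^{K+1}$.

For $k=K,K-1,\dots,0$ in turn, match as many remaining points of the two samples as possible inside each level-$k$ cube. The partitions are nested, so the fraction left unmatched after level $k$ is
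$$u_k=\tfrac12\sum_A|\hat\alpha(A)-\hat\alpha'(A)|,$$
where $A$ runs over the level-$k$ cubes. In particular $u_0=0$. Each difference has mean zero and variance at most $2\alpha(A)/n$. By Cauchy–Schwarz,

$$
\mathbb Eu_k\le\tfrac12\sum_A\sqrt{2\alpha(A)/n}\le2^{-1/2}(2^k/t)^{d/2}.
$$

At most a fraction $u_k$ is matched at level $k-1$. Hence

$$
\mathbb EW_2^2(\hat\alpha,\hat\alpha')\le d4^{-K}+\sum_{k=1}^Kd4^{1-k}\,\mathbb Eu_k
\le\frac d{t^2}\Big(4+2\sqrt2\sum_{k=1}^K(2^k/t)^{d/2-2}\Big).
$$

Since $d/2-2\ge1/2$ and $2^K\le t$, the last sum is at most $\sum_{r\ge0}2^{-r/2}=2+\sqrt2$. The expectation is thus at most $(8+4\sqrt2)\,d/t^2<14\,d\,n^{-2/d}$.

McDiarmid's inequality [9] states that if a function of $N$ independent variables changes by at most $c$ when one variable changes, then it exceeds its mean by more than $c\sqrt{NL/2}$ with probability at most $e^{-L}$. Moving one sample point within its support changes the cost of any coupling by at most $1/n$. Taking $N=2mn$ and $c=1/n$ proves the lemma. ∎

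### A.3 Combining the two parts

**(b)** By (A2), $R_\star X_i$ and $Y_i$ are independent samples from $\nu_i$. Lemma A.2 gives $E\le\sum_i\hat C_{ii}(R_\star)\le\eta$ with probability at least $1-\delta$. Now apply Lemma A.1.

**(c)** The hypotheses give $14Sd/D\le2912<2\cdot1458$ and $S/D^2\le1/2$. So $\eta\le B(d)$, and (2) implies the hypothesis of (b).

**(a)** The population problem has value $0$, attained at $(I/S,R_\star)$. If no other correspondence is optimal, there is nothing to prove. Otherwise $R\mu_i=\nu_j$ for some $R$ and some $i\ne j$, none of which depends on the samples. By (A2), $R'=R_\star R^{-1}R_\star$ satisfies $R'\mu_j=\nu_i$. Apply Lemma A.2 to the pairs $(RX_i,Y_j)$ and $(R'X_j,Y_i)$. Since $d_i,d_j\le D$, with probability at least $1-\delta$ we have

$$
\Delta_{ij}\le\hat C_{ij}(R)+\hat C_{ji}(R')\le14n^{-2/d_i}+14n^{-2/d_j}+\sqrt{2L/n}\le B(d_i)+B(d_j).
$$

On this event (2) fails, so the implication holds. ∎

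## B Proof of Theorem 4.2

Use $Q_i$ as the coupling between $X_i$ and $Y_i$, and expand the squares. For every $R$,

$$
D\sum_i\hat C_{ii}(R)\le\sum_i\Big(\tfrac1n\|X_i\|_F^2+\tfrac1n\|Y_i\|_F^2-2\langle RX_iQ_i,Y_i\rangle\Big)=\|Y-RX\|_F^2+\Gamma.
$$

Take a singular value decomposition $YX^\top=U\Sigma V^\top$, and set $R=UV^\top$ and $A=RX$. Then $YA^\top=U\Sigma U^\top$ is symmetric and positive semidefinite. Let $M=Y-A$ and $N=Y+A$. It follows that $MN^\top=YY^\top-AA^\top$ is symmetric and that $NN^\top\succeq AA^\top\succeq\|X^\dagger\|^{-2}I$.

Since $2(Y^\top Y-X^\top X)=M^\top N+N^\top M$,

$$
4\varepsilon^4=2\|N^\top M\|_F^2+2\operatorname{tr}\big((MN^\top)^2\big)\ge2\|X^\dagger\|^{-2}\|M\|_F^2.
$$

Thus $\|Y-RX\|_F^2\le2\|X^\dagger\|^2\varepsilon^4$. Evaluating (1) at $(I/S,R)$ finishes the proof. ∎

## C Proof of Theorem 5.1

### C.1 Reduction to a line

We build both examples on the segment $[-\frac12,\frac12]e$, where $e$ is a unit vector in $\mathbb R^5\subset\mathbb R^6$, and we evaluate (2) with all dimensions equal to $5$. For fixed couplings, every cost is an affine function of $\langle Re,e\rangle\in[-1,1]$. So all minima over $R$ are attained at $R=\pm I$.

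To make the dimensions exactly $5$, replace each random point $z$ by $(1-2\theta)z+\theta\xi$, where the $\xi$ are independent and uniform in the unit ball of $\mathbb R^5$. The points stay in the ball of radius $1/2$, and equal laws stay equal. Each point moves by at most $2\theta$, so every squared Wasserstein distance changes by at most $8\theta$, uniformly in $R$. For fixed $n$, the samples constructed below take finitely many values. One sufficiently small $\theta>0$ therefore preserves (2) and the strict suboptimality of $I/S$ whenever they hold.

### C.2 Example (i)

Let $\mu_1,\mu_2,\mu_3$ be point masses at $\frac16,-\frac26,\frac36$, and let $\nu_1,\nu_2,\nu_3$ be point masses at $-\frac16,\frac26,\frac36$. The empirical and population problems coincide. We have $D\hat C^\star_{ij}=(i-j)^2/36$, so $\Delta_{ij}\ge1/(18D)$ for $i\ne j$. Hence (2) holds for large $n$.

In units of $1/(36SD)$, the identity costs $20$ at $R=I$ and $36$ at $R=-I$. Exchanging clusters $1$ and $2$ costs only $2$ at $R=I$. ∎

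### C.3 Example (ii)

Choose $h=h(m)>0$ with $m^{6/5}h^2\to\infty$ and $mh^2\to0$. For $i\le m$, let $\mu_i=\nu_i$ put mass
$$p_i=\frac{m+i}{8m}\in[\tfrac18,\tfrac14]$$
at each of $\pm\frac12$, and the remaining mass at $0$. Let the last two clusters be point masses at $\frac14$ and $-\frac14-h$. Throughout, $m$ is large.

**The criterion holds.** By Hoeffding's inequality, with probability at least $1-12me^{-2\sqrt m}$ every empirical mass is within $m^{-5/4}$ of its mean. On this event $D\hat C^\star_{ii}\le\frac32m^{-5/4}$. For $i\ne j$, the bound $\|Rx-y\|\ge\big|\|x\|-\|y\|\big|$ gives $D\hat C^\star_{ij}\ge h^2$ in each of three cases.

- If $i,j\le m$, the masses at $0$ differ by at least $\frac1{4m}-2m^{-5/4}\ge4h^2$, and the excess must travel a distance $\frac12$.
- If exactly one index exceeds $m$, all mass travels at least $\frac14-h\ge h$.
- If both indices exceed $m$, all mass travels at least $h$.

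Hence $D\Delta_{ij}\ge2h^2-3m^{-5/4}\ge h^2$. The right side of (2) is $O(m^{-6/5})=o(h^2)$, so (2) holds.

**When the identity loses.** For $i\le m$, let $\hat\mu_i^-$ be the reflection of $\hat\mu_i$ through $0$. Set

$$
Z_i=W_2^2(\hat\mu_i,\hat\nu_i)-W_2^2(\hat\mu^-_i,\hat\nu_i),\qquad Z=\sum_{i\le m}Z_i,\qquad V=\sum_{i\le m}W_2^2(\hat\mu^-_i,\hat\nu_i).
$$

In units of $1/(SD)$, the identity costs $V+Z$ at $R=I$ and at least $V+\frac12$ at $R=-I$. Exchanging the last two clusters costs $V+2h^2$ at $R=-I$. So $I/S$ is strictly suboptimal whenever $Z>2h^2$.

**The probability of losing.** The $Z_i$ are independent. They are symmetric, because reflecting $X_i$ preserves its law and changes the sign of $Z_i$. It therefore suffices to show that $\mathbb P(|Z|\le2h^2)\to0$.

Let $a_\pm$ and $b_\pm$ be the masses of $\hat\mu_i$ and $\hat\nu_i$ at $\pm\frac12$. When all four are at most $\frac12$, the monotone coupling on the line gives

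$$
4Z_i=|a_+-b_+|+|a_--b_-|-|a_--b_+|-|a_+-b_-|.
$$

Put $s=n^{-1/2}$, and consider the event that $a_+,b_+\in[p_i+s,p_i+2s]$ and $a_-,b_-\in[p_i-2s,p_i-s]$. On this event,
$$4Z_i=2\max(a_-,b_-)-2\min(a_+,b_+)\le-4s.$$
By the multivariate central limit theorem, its probability is at least an absolute constant $c>0$. This is uniform in $i$, because the indicator vectors being averaged are bounded and their covariance eigenvalues, $p_i$ and $p_i(1-2p_i)$, are at least $3/32$. By Hoeffding's inequality, with probability $1-o(1)$ at least $cm/2$ of the $|Z_i|$ are at least $s$.

Conditionally on all the $|Z_i|$, the signs of the nonzero terms are independent and uniform. Erdős's inequality [10] states that a randomly signed sum with at least $k$ terms of size at least $s$ falls in any given open interval of length $2s$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Covering $[-2h^2,2h^2]$ by such intervals gives

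$$
\mathbb P(|Z|\le2h^2)\le O\Big(\frac{1+h^2/s}{\sqrt m}\Big)+o(1)=O(m^{-1/2}+mh^2)+o(1)\to0.
$$

Thus $\mathbb P(Z>2h^2)\to1/2$, which proves (ii).

The margins here are at least $h^2/D$, and $h^2$ may be chosen to dominate any prescribed sequence that is $o(1/m)=o(\sqrt{S/n})$. This proves the remark after Theorem 5.1. ∎
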